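# Tight Bayes Regret in Large-Scale Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with linear generalization, an agent repeatedly selects a feasible set of at most $K$ out of $L$ items and observes their noisy weights, whose means are linear in $d$ features. For a Gaussian prior of scale $\lambda$ and noise of scale $\sigma\le\lambda$, Wen, Kveton and Ashkan proved that Thompson sampling (CombLinTS) has Bayes regret $\tilde O(K\lambda\sqrt{dn\min\{\ln L,d\}})$ in $n$ episodes, and left the tightness of this bound open. We prove that the same algorithm, with an exact oracle, has Bayes regret
$$O\Big(\sqrt{h}\,\min\big\{\lambda Kn,\ \sigma\sqrt{Kdn}+\lambda Kd\big\}\Big),\qquad h=\min\{d,\,1+\ln(L/K)\},$$
with no hidden logarithms. When $L\ge Kd^2$, no algorithm does better in the worst case by more than an absolute constant, for any $n$, $\lambda$ and $\sigma$. We also determine, for all $L$, $K$ and $d$, the order of the worst-case regret of CombLinTS at long horizons. It is $\sigma\sqrt{Kdn\min\{d,\,1+\ln(L/\max\{K,d\})\}}$.

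## 1. Introduction

Shortest paths, matchings and spanning trees all optimize a sum of item weights over a family of sets. When the weights must be learned from the items chosen so far, the problem is a combinatorial semi-bandit. Without further structure, regret of order $\sqrt{KLn}$ is unavoidable (Audibert et al., 2014), which is too much when $L$ is large.

Wen et al. (2015) addressed this by assuming a linear model for the mean weights. Their main theorem bounds the Bayes regret of CombLinTS by $\tilde O(K\lambda\sqrt{dn\min\{\ln L,d\}})$. This exceeds the benchmark $\sqrt{Kdn}$ by the factors $\sqrt K$ and $\sqrt{\min\{\ln L,d\}}$, and they asked whether these factors are intrinsic.

We answer this question. Our first contribution is an upper bound whose $\sqrt n$ term has no extra $\sqrt K$, no dependence on $\lambda$ and no logarithm of $n$. The prior contributes only an additive term that does not grow with $n$ or $1/\sigma$. Our second contribution is a matching lower bound in the same Gaussian model, which needs only polynomially many items. Together they show that the second factor is intrinsic to CombLinTS once $\ln L$ is replaced by $1+\ln(L/\max\{K,d\})$.

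We close with the most relevant papers. The Bayes regret bounds of Sandberg et al. (2025) for Gaussian process semi-bandits still have a $\sqrt n$ term that is linear in $K$ in the worst case. Takemura et al. (2021) removed the extra $\sqrt K$ for optimistic algorithms. They obtain $\tilde O(\sigma d\sqrt{Kn}+BKd)$ when the mean weights are bounded by $B$, and their lower bound uses exponentially many items. Their guarantee is frequentist and allows changing features, so ours does not subsume it. It does not cover Thompson sampling, does not improve with smaller $L$, and leaves logarithmic gaps.

For $K=1$, Zhu et al. (2026) proved the additive bound $\tilde O(\sigma d\sqrt n+\lambda d^{3/2})$ for Thompson sampling, with a lower bound on the unit ball. Also for $K=1$, Gouverneur et al. (2024) and Gopalan (2027) obtained $O(d\sqrt n)$ for modified sampling algorithms. Takeno and Iwazaki (2026) removed the batch-size factor for parallel Gaussian process Thompson sampling, where batches are not subject to combinatorial constraints. Semi-bandits without generalization are treated by Russo and Van Roy (2016) and Bubeck and Sellke (2020). We credit the techniques we borrow in Section 5.

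## 2. Combinatorial Optimization

We use the notation of Wen et al. (2015). The ground set is $E=\{1,\dots,L\}$, and $\mathcal A$ is a nonempty family of subsets of $E$ of size at most $K\le L$. The value of a set $A$ under weights $\mathbf w\in\mathbb R^L$ is $f(A,\mathbf w)=\sum_{e\in A}\mathbf w(e)$.

An *oracle* is a measurable map $\mathbf w\mapsto\mathtt{ORACLE}(\mathbf w)\in\mathcal A$, which may use fresh randomness at each call. It is *exact* if it always maximizes $f(\cdot,\mathbf w)$ over $\mathcal A$. Oracles are exact except in Appendix D.

## 3. Combinatorial Semi-Bandits with Linear Generalization

### 3.1 The Coherent Gaussian Case

The agent knows $\mathcal A$ and a matrix $\Phi\in\mathbb R^{L\times d}$, with $d\le L$, whose rows satisfy $\|\phi_e\|_2\le1$. We allow $\Phi$ to be rank deficient, which amounts to a problem of smaller dimension. The mean weights are $\Phi\theta^*$, where $\theta^*\sim N(0,\lambda^2I)$. In episode $t$ the agent chooses $A^t\in\mathcal A$ and observes
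$$\mathbf w_t(e)=\langle\phi_e,\theta^*\rangle+\eta_t(e),\qquad e\in A^t,$$
where the $\eta_t(e)$ are i.i.d. $N(0,\sigma^2)$. Here $\lambda,\sigma>0$ are arbitrary.

### 3.2 Performance Metrics

With $A^*=\mathtt{ORACLE}(\Phi\theta^*)$, the Bayes regret is
$$R_{\rm Bayes}(n)=\sum_{t=1}^n\mathbb E\big[f(A^*,\mathbf w_t)-f(A^t,\mathbf w_t)\big].$$
The *worst-case* Bayes regret is its supremum over $(\mathcal A,\Phi)$ for given $L,K,d,n,\lambda,\sigma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 4. Learning Algorithm

We analyze CombLinTS without modification. Let $\mathcal H_t$ consist of the choices and observations before episode $t$. Given $\mathcal H_t$, the law of $\theta^*$ is $N(\bar\theta_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\frac{I}{\lambda^2}+\frac1{\sigma^2}\sum_{s<t}\sum_{e\in A^s}\phi_e\phi_e^T,\qquad \bar\theta_t=\frac{\Sigma_t}{\sigma^2}\sum_{s<t}\sum_{e\in A^s}\phi_e\mathbf w_s(e).$$
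CombLinTS draws $\theta_t\sim N(\bar\theta_t,\Sigma_t)$ and chooses $A^t=\mathtt{ORACLE}(\Phi\theta_t)$.

## 5. Regret Bounds

This section states the bounds, outlines their proofs and discusses tightness. Full proofs are in the appendices. Throughout,
$$h=\min\Big\{d,\,1+\ln\frac LK\Big\},\qquad h_0=\min\Big\{d,\,1+\ln\frac L{\max\{K,d\}}\Big\},\qquad \rho=\frac{\lambda\sqrt K}{\sigma}.$$
Note that $1\le h_0\le h$.

### 5.1 Bayes Regret Bound on CombLinTS

**Theorem 1.** *In the coherent Gaussian case, CombLinTS satisfies the following.*

*(a) For every $n\ge1$,*
$$R_{\rm Bayes}(n)\lesssim\sqrt h\,\min\big\{\lambda Kn,\ \sigma\sqrt{Kdn}+\lambda Kd\big\}.\tag{1}$$

*(b) For every $n\ge d(1+\ln L)^4$,*
$$R_{\rm Bayes}(n)\lesssim\sigma\sqrt{Kdn\,h_0}+\lambda Kd\sqrt h.$$

If $\lambda\ge\sigma$, the right side of (1) is $O(\lambda K\sqrt{dnh})$, so (1) implies the bound of Wen et al. For $n\ge d$ it improves that bound by a factor of order $\min\{\rho,\sqrt{n/d}\}$, in addition to the logarithms. For an arbitrary oracle only the additive term changes (Appendix D).

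We now outline the proof. Call a set *settled* when the posterior variances of its items sum to at most $\sigma^2$. We split the regret of episode $t$ according to whether $A^*$ was settled in episode $\lceil t/2\rceil$.

If it was, we show that its total variance in episode $t$ is $O(\sigma^2d/t)$ on average, whatever $K$ is. Fixing the settled sets at the earlier time is what permits a martingale argument. If it was not, we count the episodes in which uncertain sets are played, and use Gaussian isoperimetry to keep their cost from growing with $n$. Part (b) replaces the first step by a potential argument on the probabilities $\mathbb P(e\in A^*\mid\mathcal H_t)$. The ratio $L/d$ appears because leverage scores are at most one and sum to at most $d$.

Several ingredients have precedents:

- Separating large and small widths is used by Takemura et al. (2021) and Zhu et al. (2026). Lemma 2 is a version of the elliptical potential count (Gales et al., 2022).
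- The inverse-covariance weights in Lemma 3 come from adversarial linear bandits (Dani et al., 2007).
- Part (b) builds on the information ratio (Russo and Van Roy, 2016), item-wise potentials (Bubeck and Sellke, 2020) and Tsallis potentials (Zimmert and Lattimore, 2019). Tuning the exponent to obtain the logarithm of a ratio appears in Eldowa et al. (2023).

### 5.2 Lower Bound and Tightness

**Theorem 2.** *Fix any $L\ge\max\{K,d\}$, $n\ge1$ and $\lambda,\sigma>0$.*

*(a) There is a coherent Gaussian case in which CombLinTS has*
$$R_{\rm Bayes}(n)\gtrsim\min\big\{\lambda Kn\sqrt h,\ \sigma\sqrt{Kdn\,h_0}\big\}.$$
*If $KL\ge d^2$, this holds for every algorithm.*

*(b) If $L\ge Kd^2$, there is a coherent Gaussian case in which every algorithm has*
$$R_{\rm Bayes}(n)\gtrsim\lambda K\min\{n,d\}\sqrt h.$$

The instances use random sign vectors as features, with duplicated items as in Takemura et al. (2021). The difficulty is that an adaptive agent may steer its posterior mean toward particular items. An optional stopping argument shows that, while the posterior mean is short, the expected number of feature vectors that ever look promising is at most the dimension. This is too few to contain a nearly optimal one.

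**Corollary 1.**

*(a) If $L\ge Kd^2$, then for all $n,\lambda,\sigma$ the worst-case Bayes regrets of CombLinTS and of the Bayes-optimal algorithm both have the order of the right side of (1).*

*(b) For all $L,K,d$, the worst-case Bayes regret of CombLinTS is $\asymp\sigma\sqrt{Kdn\,h_0}$ once $n\ge d\max\{(1+\ln L)^4,\ \rho^2h/h_0,\ \rho^{-2}\}$. If $KL\ge d^2$, the same is true of the Bayes-optimal algorithm.*

*Proof.* If $L\ge Kd^2$, then $h_0\ge h/2$ and $KL\ge d^2$, so the larger of the two bounds in Theorem 2 matches (1). Under the condition in (b), $\lambda Kd\sqrt h\le\sigma\sqrt{Kdnh_0}\le\lambda Kn\sqrt h$, so Theorems 1(b) and 2(a) match. ∎

In particular, for $L\ge Kd^2$ the rate $\lambda K\sqrt{dnh}$, with its extra $\sqrt K$, is attained at $n=d$. It does not persist at long horizons.

## 6. Conclusion

We have determined the worst-case Bayes regret of large-scale combinatorial semi-bandits up to an absolute constant, and shown that CombLinTS attains it. Two questions remain for smaller ground sets. When $L<Kd^2$, we have not determined the regret at short horizons. When $KL<d^2$, our lower bound is specific to CombLinTS, and another algorithm might do better. Our analysis also relies on a fixed family $\mathcal A$ and a correct model, so it does not cover adversarial contexts or agnostic learning.

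## A. Proof for Theorem 1

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal H_t$, and define
$$x_A=\sum_{e\in A}\phi_e,\qquad G_A=\sum_{e\in A}\phi_e\phi_e^T,\qquad q_t(A)=\operatorname{tr}(G_A\Sigma_t).$$
For $A\in\mathcal A$, $q_t(A)$ is nonincreasing in $t$ and at most $K\lambda^2$. We repeatedly use the following property of posterior sampling.

**(PS)** Given $\mathcal H_t$, the set $A^t$ has the law of $A^*$ and is independent of $(\theta^*,A^*)$.

It gives $\mathbb E_t\langle x_{A^t},\theta^*\rangle=\mathbb E_t\langle x_{A^*},\bar\theta_t\rangle$, so
$$R_{\rm Bayes}(n)=\sum_{t=1}^n\mathbb EY_t,\qquad Y_t=\langle x_{A^*},\theta^*-\bar\theta_t\rangle.$$

**Lemma 1.** *There are random variables $U_t\ge0$ with $\mathbb E_t\exp(U_t^2/4)\le\exp(h)$ and*
$$|\langle x_A,\theta^*-\bar\theta_t\rangle|\le\sqrt{Kq_t(A)}\,U_t\quad\text{for all }A\in\mathcal A.$$
*Suppose further that $n\ge d$, and put $\beta=\sqrt{h+\ln(n/d)}$. If $N\ge d$ and events $\mathcal F_t$ satisfy $\sum_{t\le n}\mathbb P(\mathcal F_t)\le N$, then $\sum_{t\le n}\mathbb E[U_t\mathbf 1_{\mathcal F_t}]\le2N\beta$.*

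*Proof.* Let $Z_e=\langle\phi_e,\theta^*-\bar\theta_t\rangle/(\phi_e^T\Sigma_t\phi_e)^{1/2}$, with $Z_e=0$ if $\phi_e=0$. Let $U_t^2$ be the average of the $K$ largest $Z_e^2$. The displayed inequality is Cauchy–Schwarz.

By convexity, $\exp(U_t^2/4)\le K^{-1}\sum_e\exp(Z_e^2/4)$, which has conditional mean at most $\sqrt2L/K$. Also $U_t^2\le\|\Sigma_t^{-1/2}(\theta^*-\bar\theta_t)\|^2$, which is conditionally $\chi^2_d$. This gives the alternative bound $2^{d/2}$.

The function $p\mapsto2p\sqrt{h+\ln(1/p)}$ is increasing and concave on $[0,1]$. By Lemma 7(a), its value at $\mathbb P(\mathcal F_t)$ bounds $\mathbb E[U_t\mathbf 1_{\mathcal F_t}]$. The sum is therefore at most $n$ times its value at $\min\{1,N/n\}$, and this is at most $2N\beta$. ∎

In particular, $\mathbb EU_t^2\le4h$ and $R_{\rm Bayes}(n)\le2\lambda Kn\sqrt h$. This gives the first bound in (1), and proves (1) when $n<d$. From now on we assume $n\ge d$.

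**Lemma 2.** *For $\tau\ge\sigma$, the number of episodes $t\le n$ with $q_t(A^t)>\tau^2$ is at most*
$$d\max\Big\{4,\ \frac{2\ln(1+\rho^2)}{\ln(1+\tau^2/\sigma^2)}\Big\}.$$

*Proof.* Let these episodes be $t_1<\dots<t_N$, and let $b=1+\tau^2/\sigma^2\ge2$. Put $W_j=\lambda^{-2}I+\sigma^{-2}\sum_{i\le j}G_{A^{t_i}}$. We have $W_{j-1}\preceq\Sigma_{t_j}^{-1}$, and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Hence $\det W_j\ge b\det W_{j-1}$.

The trace-determinant inequality now gives $b^N\le(1+N\rho^2/d)^d$. If $x=N/d\ge4$, then $x\le b^{x/2}$, so $b^x\le x(1+\rho^2)\le b^{x/2}(1+\rho^2)$. Taking logarithms proves the claim. ∎

Define the event $\mathcal S_t=\{q_{\lceil t/2\rceil}(A^*)\le\sigma^2\}$.

### A.1 Bound on $\sum_t\mathbb E[Y_t\mathbf 1_{\mathcal S_t}]$

**Lemma 3.** $\mathbb E[q_t(A^*)\mathbf 1_{\mathcal S_t}]\le6\sigma^2d/t$.

*Proof.* The case $t=1$ is immediate. For $t\ge2$, let $m=\lceil t/2\rceil$ and $k=t-m\ge t/3$. Write $\tilde A=A$ if $q_m(A)\le\sigma^2$, and $\tilde A=\emptyset$ otherwise. Let $V_s=\sigma^2\Sigma_s^{-1}$ and $X=(G_{\tilde A^*})^{1/2}$. For $m\le s<t$, define
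$$\Gamma_s=G_{\tilde A^s},\qquad M_s=\mathbb E_s[X^2],\qquad B_s=M_s^+X,$$
where $M_s^+$ is the pseudoinverse. Sums over $s$ below have this range. Since $\operatorname{tr}(V_m^{-1}\Gamma_s)\le1$,
$$\Gamma_sV_m^{-1}\Gamma_s\preceq\Gamma_s.\tag{2}$$

Let $\mathcal G_s$ be generated by $\mathcal H_s$ and $A^*$. Then $B_s$ is $\mathcal G_s$-measurable, and (PS) gives $\mathbb E[\Gamma_s\mid\mathcal G_s]=M_s$. The realized value of $A^*$ almost surely has positive probability given $\mathcal H_s$, so the range of $X$ lies in that of $M_s$. Therefore
$$\mathbb E[\Gamma_sB_s\mid\mathcal G_s]=X,\qquad \mathbb E\operatorname{tr}(B_s^T\Gamma_sB_s)=\mathbb E\operatorname{tr}(M_s^+X^2)=\mathbb E\operatorname{tr}(M_s^+M_s)\le d.\tag{3}$$
Thus $\Xi=\sum_s(X-\Gamma_sB_s)$ is a sum of martingale differences. Since $V_m$ is $\mathcal G_m$-measurable, orthogonality together with (2) and (3) gives
$$\mathbb E\operatorname{tr}(\Xi^TV_m^{-1}\Xi)\le\sum_s\mathbb E\operatorname{tr}(B_s^T\Gamma_sV_m^{-1}\Gamma_sB_s)\le kd.$$

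Next, $V_t\succeq V_m+\sum_s\Gamma_s$. For any vectors $x=\xi+\sum_s\Gamma_sb_s$ and $y$, Cauchy–Schwarz therefore gives
$$\langle x,y\rangle^2\le\Big(\xi^TV_m^{-1}\xi+\sum_sb_s^T\Gamma_sb_s\Big)\,y^TV_ty.$$
Taking $y=V_t^{-1}x$ shows that $x^TV_t^{-1}x$ is at most the expression in parentheses. Apply this to each column of $kX=\Xi+\sum_s\Gamma_sB_s$ to get $k^2\,\mathbb E\operatorname{tr}(X^2V_t^{-1})\le2kd$. Finally, $q_t(A^*)\mathbf 1_{\mathcal S_t}=\sigma^2\operatorname{tr}(X^2V_t^{-1})$. ∎

Lemmas 1 and 3 and Cauchy–Schwarz yield
$$\sum_{t=1}^n\mathbb E[Y_t\mathbf 1_{\mathcal S_t}]\le\sum_{t=1}^n\sqrt{24\sigma^2Kdh/t}\le10\,\sigma\sqrt{Kdnh}.\tag{4}$$

### A.2 Bound on $\sum_t\mathbb E[(Y_t)_+\mathbf 1_{\mathcal S_t^c}]$

**Lemma 4.** $\sum_{t\le n}\mathbb E[(Y_t)_+\mathbf 1_{\mathcal S_t^c}]\lesssim\lambda Kd\sqrt h+\sigma\sqrt{Kdn}$.

*Proof.* If $\rho\le1$, every $\mathcal S_t^c$ is empty. Otherwise let $\tau=\sigma\sqrt\rho$ and $\mathcal D_t=\{q_t(A^*)>\tau^2\}\subseteq\mathcal S_t^c$. Each value of $\lceil t/2\rceil$ occurs at most twice, so (PS) and Lemma 2 give
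$$\sum_t\mathbb P(\mathcal D_t)\le4d,\qquad\sum_t\mathbb P(\mathcal S_t^c)\le8d\log_2(2\rho).$$

*The events $\mathcal S_t^c\setminus\mathcal D_t$.* Here $|Y_t|\le\sqrt K\tau U_t$. By Lemma 1, their total contribution is at most
$$16\,d\sqrt K\tau\beta\log_2(2\rho)\lesssim\sigma d\sqrt K\rho^{3/4}\big(\sqrt h+(n/d)^{1/8}\big)\lesssim\lambda Kd\sqrt h+\sigma\sqrt{Kdn}.\tag{5}$$
The last step uses $\rho^{3/4}(n/d)^{1/8}\le\rho+\sqrt{n/d}$.

*The events $\mathcal D_t$.* Define
$$v(\theta)=\max_{A\in\mathcal A}\langle x_A,\theta\rangle,\qquad b_t=\max_{A\in\mathcal A}|\langle x_A,\bar\theta_t\rangle|,\qquad a=3\lambda K\sqrt h+2\sqrt K\tau\beta,$$
and let $O_t=(v(\theta^*)-b_t-a)_+$. Then $(Y_t)_+\le a+2b_t+O_t$. We bound the three terms in turn.

The term $a$ contributes at most $4da$, which has the required order by (5).

The process $b_t$ is a nonnegative submartingale, and $b_t\le\mathbb E_t[\lambda KU_1]$. By (PS), Lemma 2 and Doob's $L^2$ inequality,
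$$\sum_t\mathbb E[b_t\mathbf 1_{\mathcal D_t}]=\mathbb E\sum_tb_t\mathbf 1\{q_t(A^t)>\tau^2\}\le4d\,\mathbb E\max_tb_t\le16\lambda Kd\sqrt h.$$

Because the oracle is exact, $v(\theta^*)\le b_t+\sqrt{Kq_t(A^*)}\,U_t$. This has two consequences.

- The event $O_t>0$ forces $U_t>3\sqrt h$. Hence $\mathbb P_t(O_t>0)\le\exp(-5h/4)<1/2$.
- Outside $\mathcal D_t$, it forces $U_t>2\beta$. Hence $\mathbb P(O_t>0)\le\mathbb P(\mathcal D_t)+d/n$.

The map $\xi\mapsto v(\bar\theta_t+\Sigma_t^{1/2}\xi)$ is $\lambda K$-Lipschitz. By the first consequence and Lemma 7(b), $\mathbb E_tO_t\le2\lambda K\,\mathbb P_t(O_t>0)$. By the second, $\sum_t\mathbb EO_t\le10\lambda Kd$. ∎

Inequality (4) and Lemma 4 complete the proof of Theorem 1(a).

### A.3 Bound in Terms of $h_0$

If $K\ge d$ or $h_0=d$, then $h_0=h$ and (b) follows from (a). We may therefore assume $h_0=1+\ln(L/d)$.

Let $\ell=1+\ln(nL)$ and $\kappa=\sigma/\sqrt\ell$. Since $\ell\le\ln(n/d)+2(1+\ln L)$, the assumption on $n$ gives $\ell^2\lesssim\sqrt{n/d}$. Let $m(t)$ be the largest power of two not exceeding $t$, so that $m(t)\ge\lceil t/2\rceil$. With $\mathcal T_t=\{q_{m(t)}(A^*)\le\kappa^2\}$,
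$$Y_t\le Y_t\mathbf 1_{\mathcal T_t}+|Y_t|\mathbf 1_{\mathcal S_t\setminus\mathcal T_t}+(Y_t)_+\mathbf 1_{\mathcal S_t^c}.\tag{6}$$
Lemma 4 handles the last term.

**The middle term.** On $\mathcal S_t\setminus\mathcal T_t$ we have $\kappa^2<q_{\lceil t/2\rceil}(A^*)\le\sigma^2$. On this event, therefore,
$$|Y_t|\le\frac{2\sqrt{K\ell}}{\kappa}\min\{q_{\lceil t/2\rceil}(A^*),\sigma^2\}+\sigma\sqrt K\,(U_t-2\sqrt\ell)_+.$$
For $r\ge0$, Lemma 1 gives $\mathbb P(U_t>2\sqrt\ell+r)\le\exp(-r^2/4)/n$, so $\mathbb E(U_t-2\sqrt\ell)_+\le2/n$. We also have
$$\sum_{t\le n}\min\{q_t(A^t),\sigma^2\}\le2\sigma^2\sum_{t\le n}\ln\Big(1+\frac{q_t(A^t)}{\sigma^2}\Big)\le2\sigma^2\ln\frac{\det\Sigma_1}{\det\Sigma_{n+1}}\le2\sigma^2d\ln(1+n\rho^2).$$
By (PS), the middle term of (6) contributes at most a constant times
$$\sigma d\sqrt K\,\ell\,\big(\ell+\ln(1+\rho^2)\big)\lesssim\sigma d\sqrt K(\ell^2+\rho)\lesssim\sigma\sqrt{Kdn}+\lambda Kd.$$

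**The first term.** Fix a power of two $m\le n$. Write $\hat A=A$ if $q_m(A)\le\kappa^2$, and $\hat A=\emptyset$ otherwise. Let $\epsilon=1/(2h_0)\le1/2$, and for $t\ge m$ define
$$p_t(e)=\mathbb P_t(e\in\hat A^*),\qquad\Psi_t=\sum_ep_t(e)^{1-\epsilon}.$$
Each summand of $\Psi_t$ is a supermartingale, and $0\le\Psi_t\le K^{1-\epsilon}L^\epsilon$.

Fix $t\le n$ with $m(t)=m$. Put $M=\sum_ep_t(e)\phi_e\phi_e^T=\mathbb E_tG_{\hat A^t}$. For items with $p_t(e)>0$, let
$$\delta_e=\mathbb E_t[\theta^*-\bar\theta_t\mid e\in\hat A^*],\qquad\nu_e=\delta_e^TM\delta_e.$$
Then $\mathbb E_t[Y_t\mathbf 1_{\mathcal T_t}]=\sum_ep_t(e)\langle\phi_e,\delta_e\rangle$, with the sum over these items.

Call $e$ *light* if $0<p_t(e)<1/(nL)$, and *heavy* if $p_t(e)\ge1/(nL)$. A light item has $\phi_e^T\Sigma_t\phi_e\le\kappa^2$. By Lemma 7(a), its summand is at most
$$2\kappa\,p_t(e)\sqrt{1+\ln(1/p_t(e))}\le\frac{2\sigma}{nL}.$$
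Light items thus contribute at most $2\sigma$ over all $n$ episodes.

For a heavy item $e$, consider the $\mathcal H_{t+1}$-measurable statistic
$$g=\sum_{i\in\hat A^t}\langle\phi_i,\delta_e\rangle\big(\mathbf w_t(i)-\langle\phi_i,\bar\theta_t\rangle\big).$$
Given $A^t$, and with $G=G_{\hat A^t}$, it equals $\delta_e^TG(\theta^*-\bar\theta_t)$ plus independent centered noise of variance $\sigma^2\delta_e^TG\delta_e$. Moreover, $G\Sigma_tG\preceq\kappa^2G$.

Let $\zeta=p_{t+1}(e)/p_t(e)$. Then $\mathbb E_t\zeta=1$, and weighting an $\mathcal H_{t+1}$-measurable variable by $\zeta$ is the same as conditioning on $e\in\hat A^*$. By (PS) and Lemma 7(a),
$$\mathbb E_tg=0,\qquad\mathbb E_t[\zeta g]=\nu_e,\qquad\mathbb E_tg^2\le2\sigma^2\nu_e,\qquad\mathbb E_t[\zeta g^2]\le(\sigma^2+4\ell\kappa^2)\nu_e=5\sigma^2\nu_e.$$
Consequently,
$$\nu_e^2=\big(\mathbb E_t[(\zeta-1)g]\big)^2\le\mathbb E_t(\sqrt\zeta-1)^2\cdot2\,\mathbb E_t[(\zeta+1)g^2]\le14\sigma^2\nu_e\,\mathbb E_t(\sqrt\zeta-1)^2.$$
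The weighted AM–GM inequality gives $\zeta^{1-\epsilon}\le(1-2\epsilon)\zeta+2\epsilon\sqrt\zeta$. Hence $\epsilon\,\mathbb E_t(\sqrt\zeta-1)^2\le1-\mathbb E_t\zeta^{1-\epsilon}$, and
$$\sum_{e\text{ heavy}}p_t(e)^{1-\epsilon}\nu_e\le28\sigma^2h_0\,(\Psi_t-\mathbb E_t\Psi_{t+1}).\tag{7}$$

The leverage scores $l_e=p_t(e)\phi_e^TM^+\phi_e$ lie in $[0,1]$ and sum to at most $d$. By Hölder's inequality,
$$\sum_el_e\,p_t(e)^\epsilon\le\sum_el_e^{1-\epsilon}p_t(e)^\epsilon\le d^{1-\epsilon}K^\epsilon.$$
For heavy $e$, the vector $\phi_e$ lies in the range of $M$, so $p_t(e)\langle\phi_e,\delta_e\rangle\le\sqrt{l_e\,p_t(e)\,\nu_e}$. Cauchy–Schwarz and (7) give
$$\sum_{e\text{ heavy}}p_t(e)\langle\phi_e,\delta_e\rangle\le\sqrt{28\sigma^2h_0\,d^{1-\epsilon}K^\epsilon\,(\Psi_t-\mathbb E_t\Psi_{t+1})}.$$

Take expectations and sum over the at most $m$ episodes with $m(t)=m$. By Cauchy–Schwarz and telescoping, the total is at most
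$$\sqrt{28\sigma^2h_0\,mKd\,(L/d)^\epsilon}\le7\sigma\sqrt{Kdm\,h_0}.$$
The sum over powers of two $m\le n$ is $O(\sigma\sqrt{Kdnh_0})$. All three terms of (6) are now bounded, which proves Theorem 1(b). ∎

## B. Proof for Theorem 2

Auxiliary notation from Appendix A is not used here. Let $\bar F(z)=\mathbb P(N(0,1)>z)$.

A *single-choice problem* has a parameter $\vartheta\sim N(0,I_D)$ and unit vectors $\psi_1,\dots,\psi_N$. In each episode the agent picks an index $j$, earns $\langle\psi_j,\vartheta\rangle$, and observes this value with $N(0,1/\iota)$ noise. A problem may also allow the agent to abstain, earning zero and observing nothing.

Let $\mu_t$ be the posterior mean before episode $t$. The posterior covariance is $(I+\iota W)^{-1}$, where $W\succeq0$ has rank and trace at most $t-1$. Hence, for every algorithm,
$$\mathbb E\|\mu_t\|^2=\mathbb E\operatorname{tr}\big(I-(I+\iota W)^{-1}\big)\le(t-1)\min\{1,\iota\}.\tag{8}$$

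### B.1 Hard Single-Choice Problems

**Lemma 5.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $D\ge C_0$, let $C_0D\le N\le\exp(D/400)$, and put $J=1+\ln(N/D)$. There are unit vectors $\psi_1,\dots,\psi_N\in\mathbb R^D$ such that, for every $\iota$, Thompson sampling has expected regret at least $0.1\sqrt{\ln N}$ in each episode with $\mathbb E\|\mu_t\|^2\le c_0DJ/\ln N$. If $N\ge D^2$, this holds for every algorithm.*

*Proof.* Put $\omega=\sqrt{\ln N}$ and $\gamma=2\omega/\sqrt D\le0.1$. We take $C_0$ sufficiently large and $c_0$ sufficiently small.

*Step 1: the vectors.* We claim that there are unit vectors with
$$\langle\psi_i,\psi_j\rangle\le\gamma\quad(i\ne j),\qquad\Big\|\sum_{j\in S}\psi_j\Big\|\le6\sqrt{DJ}\,\Big(1+\frac{|S|}D\Big)\quad\text{for all }S.\tag{9}$$
Draw them independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each pair violates the first condition with probability at most $N^{-2}$. So that condition fails with probability below $1/2$.

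For a unit vector $v$ and $|S|\le D$, Hoeffding's inequality also gives
$$\mathbb P\Big(\Big\langle v,\sum_{j\in S}\psi_j\Big\rangle>3\sqrt{DJ}\Big)\le\exp(-4.5DJ).$$
There are at most $\exp(DJ)$ such sets, and the sphere has a $1/2$-net of size at most $5^D$. With probability above $1/2$, all these sums therefore have norm at most $6\sqrt{DJ}$. Splitting a larger set into pieces of size at most $D$ proves (9).

Let $Q=\max_j\langle\psi_j,\vartheta\rangle$. Slepian's inequality states that lowering the correlations of a centered Gaussian vector, with its variances fixed, stochastically increases its maximum (Ledoux and Talagrand, 1991). Thus, for i.i.d. standard normals $g_0,\dots,g_N$,
$$Q\ \text{ stochastically dominates }\ \sqrt\gamma\,g_0+\sqrt{1-\gamma}\,\max_{j\ge1}g_j.\tag{10}$$
Since $\mathbb E\max_jg_j\sim\sqrt{2\ln N}$, we have $\mathbb EQ\ge1.3\,\omega$. It suffices to show that the expected reward in episode $t$ is at most $1.2\,\omega$.

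Put $Q_t=\max_j|\langle\psi_j,\mu_t\rangle|$. By Jensen's inequality and Lemma 7(a), $\mathbb EQ_t^2\le4(1+\ln N)\le9\omega^2$.

*Step 2: few vectors ever look promising.* View each observation as the endpoint of a Brownian motion with drift $\langle\psi_j,\vartheta\rangle$ and variance $1/\iota$ per unit time, run for one unit of time. The algorithm uses only the endpoints.

Revealing these paths gradually gives a Gaussian posterior with continuous mean $\mu(s)$, $1\le s\le t$, and continuous covariance at most $I$. By optional stopping, the same description holds at stopping times. The mean is a martingale started at zero. It agrees with $\mu_s$ at integer times, because the endpoints are sufficient statistics.

Set
$$r=\frac{\sqrt{DJ}}{96\,\omega},\qquad u=\frac J{8\omega}\le\frac\omega8.$$
Let $T$ be the first time at which $\|\mu(s)\|=r$, or $t$ if there is none. The event $\mathcal B=\{\|\mu(T)\|=r\}$ has probability at most $\mathbb E\|\mu_t\|^2/r^2\le96^2c_0$.

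Let $S$ be the set of $j$ for which $\langle\psi_j,\mu(s)\rangle$ reaches $u$ by time $T$. Optional stopping and (9) give
$$u\,\mathbb E|S|=\mathbb E\Big\langle\sum_{j\in S}\psi_j,\ \mu(T)\Big\rangle\le\frac u2\,(D+\mathbb E|S|),$$
so $\mathbb E|S|\le D$. When $j$ enters $S$, the posterior of $\langle\psi_j,\vartheta\rangle$ is Gaussian with mean $u$ and variance at most one. Therefore
$$\mathbb P\big(\exists j\in S:\ \langle\psi_j,\vartheta\rangle>u+z\big)\le D\bar F(z)\qquad(z\ge0).\tag{11}$$
Outside $\mathcal B$, every $j\notin S$ has $\langle\psi_j,\mu_t\rangle<u$.

*Step 3: any algorithm, with $N\ge D^2$.* The expected reward is at most
$$\mathbb E\max_j\langle\psi_j,\mu_t\rangle\le u+\mathbb E\max_{j\in S}(\langle\psi_j,\mu_t\rangle-u)_++\mathbb E[Q_t\mathbf 1_{\mathcal B}],$$
where an empty maximum is zero. The set $S$ is determined by time $t$, so conditional Jensen lets us replace $\mu_t$ by $\vartheta$ in the middle term. By (11), that term is then at most
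$$\int_0^\infty\min\{1,D\bar F(z)\}\,dz\le\sqrt{2\ln D}+1\le\omega+1.$$
The expected reward is thus at most $\frac98\omega+1+3\omega\sqrt{\mathbb P(\mathcal B)}\le1.2\,\omega$.

*Step 4: Thompson sampling, with $N<D^2$.* Let $j^*$ be the optimal index. By (PS), the expected reward is
$$\mathbb E\langle\psi_{j^*},\mu_t\rangle\le u+3\omega\sqrt{\mathbb P(\mathcal B)+\mathbb P(j^*\in S)}.\tag{12}$$
Define $y$ by $\bar F(y)=(ND)^{-1/2}$. This number lies in $[N^{-1},N^{-3/4}]$, so $\omega\le y\le\sqrt2\,\omega$ for large $C_0$. Also, $\gamma\omega^2\le2(2\ln D)^{3/2}/\sqrt D$ is arbitrarily small for large $C_0$. In particular, $\gamma y\le1/(2\omega)$. By (10),
$$\mathbb P\Big(Q\le y-\frac1\omega\Big)\le\mathbb P\Big(\max_{j\ge1}g_j\le y\Big)+\mathbb P\Big(\sqrt\gamma g_0\le-\frac1{2\omega}\Big)\le\exp\big(-\sqrt{N/D}\big)+4\gamma\omega^2.$$

Take $z=y-1/\omega-u\ge0$ in (11). On $[0,y]$, the hazard rate $-(\ln\bar F)'$ is at most $y+1\le2\omega$. Hence
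$$D\bar F(z)\le\sqrt{D/N}\,\exp(2+J/4)\le10(D/N)^{1/4}.$$
The sum of the last two bounds is at least $\mathbb P(j^*\in S)$, and it is arbitrarily small for large $C_0$. So (12) is at most $1.2\,\omega$. ∎

**Lemma 6.** *There is an absolute constant $c_1>0$ with the following property. For integers $1\le D\le N$, let*
$$H=\min\{D,\,1+\ln N\},\qquad H_0=\min\{D,\,1+\ln(N/D)\}.$$
*There is a single-choice problem with at most $N$ vectors and dimension at most $D$ in which, for every $\iota$, Thompson sampling has expected regret at least $c_1\sqrt H$ in each episode with $\mathbb E\|\mu_t\|^2\le c_1DH_0/H$. If $N\ge D^2$ or $D\le3$, this holds for every algorithm.*

*Proof.* Fix a sufficiently large absolute constant $C_1\ge3$, and note that $H_0\le H$. In each case below, a small enough $c_1$ works.

- If $D\le C_1$, use one vector in dimension one and allow abstention. Every algorithm has expected regret at least $(2\pi)^{-1/2}-(\mathbb E\mu_t^2)^{1/2}$.
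- If $D>C_1$ and $N\ge D^2$, apply Lemma 5 with $N'=\min\{N,\lfloor\exp(D/400)\rfloor\}\ge D^2$ vectors. Then $\ln N'\asymp H$ and $J\ge\frac12\ln N'$.
- If $D>C_1$ and $N<D^2$, apply Lemma 5 with $N$ vectors in dimension $\lfloor D/C_0\rfloor$. Then $\ln N\asymp H$ and $J\ge H_0$. ∎

### B.2 Regret Analysis

Let $N=\lfloor L/K\rfloor$. Take positive integers $b\le K$ and $D\le N$ with $bD\le d$, and take $\alpha\in(0,1]$. Put $k=\lfloor K/b\rfloor$, so that $K/2\le bk\le K$.

Place $b$ copies of the problem from Lemma 6 on disjoint blocks of coordinates. Represent each vector $\psi_j$ of each block by $k$ items with feature $\alpha\psi_j$. A feasible set makes one choice in each block and contains all $k$ items of each chosen vector. This uses at most $bkN\le L$ items, and feasible sets have at most $K$ items. Any remaining items have zero features and belong to no feasible set.

Averaging the $k$ observations turns each block into a single-choice problem with $\iota=k\alpha^2\lambda^2/\sigma^2$ and rewards scaled by $k\alpha\lambda$. For that block, the residuals from the averages and the parameters and noises of the other blocks are independent randomization. So every algorithm induces a single-choice algorithm in each block. CombLinTS induces Thompson sampling, since both the posterior and the feasible family are products over blocks.

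By (8) and Lemma 6, for the algorithms that the lemma covers, the expected regret in episode $t$ is
$$\gtrsim K\alpha\lambda\sqrt H\qquad\text{whenever}\qquad(t-1)\min\{1,\iota\}\le c_1DH_0/H.\tag{13}$$

**Part (a).** Choose
$$D=\max\{\lfloor d/K\rfloor,\lfloor h_0\rfloor\},\qquad b=\min\{K,\lfloor d/D\rfloor\}.$$
Then $D\le\min\{d,N\}$ and $d/2\le bD\le d$.

We have $h\le h_0+\max\{0,\ln(d/K)\}\le3D$ and $N\ge L/(2K)$, so $H\gtrsim h$. Next, the quantity $1+\ln(L/(KD))$ is at least $h_0$ if $D=\lfloor d/K\rfloor$, and at least $h_0-\ln h_0\ge h_0/2$ if $D=\lfloor h_0\rfloor$. Hence $1+\ln(N/D)\ge\max\{1,\,h_0/2-\ln2\}$. Together with $D\ge h_0/2$, this gives $H_0\gtrsim h_0$.

Choose $\alpha$ so that
$$\alpha\lambda=\min\Big\{\lambda,\ \sigma\sqrt{\frac{c_1DH_0}{Hnk}}\Big\}.$$
Then (13) applies in all $n$ episodes. Since $K^2D/k\ge KbD\ge Kd/2$,
$$R_{\rm Bayes}(n)\gtrsim\min\Big\{\lambda Kn\sqrt H,\ \sigma K\sqrt{nDH_0/k}\Big\}\gtrsim\min\big\{\lambda Kn\sqrt h,\ \sigma\sqrt{Kdnh_0}\big\}.$$

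Now suppose that $KL\ge d^2$. If $D=\lfloor d/K\rfloor$, then $L/K\ge D^2$. If $D=\lfloor h_0\rfloor\ge4$, then $L/K\ge\exp(D-1)\ge D^2$. So $N\ge D^2$ or $D\le3$, and the bound holds for every algorithm.

**Part (b).** Choose $b=1$, $D=d$ and $\alpha=1$. Then $N\ge d^2$, $H\gtrsim h$ and $H_0\ge H/2$. Thus (13) applies to every algorithm in all episodes $t\le1+c_1d/2$. The expected regret in later episodes is nonnegative, which proves (b). ∎

## C. Technical Lemma

**Lemma 7.**

*(a) If $\mathbb E\exp(U^2/4)\le\exp(a)$ and $\mathbb P(\mathcal F)=p>0$, then $\mathbb E[U^2\mid\mathcal F]\le4(a+\ln(1/p))$. If $U$ is the largest absolute value of $N$ standard normal variables, one may take $a=1+\ln N$.*

*(b) Let $\xi$ be a standard Gaussian vector and let $v$ be $\Lambda$-Lipschitz. If $p=\mathbb P(v(\xi)>u)\le1/2$, then $\mathbb E(v(\xi)-u)_+\le2\Lambda p$.*

*Proof.* (a) By Jensen's inequality, $\exp(\mathbb E[U^2\mid\mathcal F]/4)\le\exp(a)/p$. The second statement follows from $\mathbb E\exp(g^2/4)=\sqrt2$ for a standard normal $g$.

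(b) The case $p=0$ is trivial, so write $p=\bar F(z)$ with $z\ge0$. The Gaussian isoperimetric inequality states that the $r$-neighborhood of a set of measure $1-\bar F(z)$ has measure at least $1-\bar F(z+r)$ (Ledoux and Talagrand, 1991). Applied to $\{v\le u\}$, it gives
$$\mathbb P(v(\xi)>u+\Lambda r)\le\bar F(z+r)\le p\exp(-r^2/2).$$
Integrating over $r\ge0$ proves the claim. ∎

## D. A Variant of Theorem 1 for Approximation Algorithms

The theorem of Wen et al. (2015) allows any oracle, with regret measured against $A^*=\mathtt{ORACLE}(\Phi\theta^*)$. Our upper bounds extend to this setting.

**Theorem 3.** *For an arbitrary, possibly randomized oracle, CombLinTS has $R_{\rm Bayes}(n)\le2\lambda Kn\sqrt h$ for all $n$. For $n\ge d$,*
$$R_{\rm Bayes}(n)\lesssim\sigma\sqrt{Kdnh}+\lambda Kd\sqrt{h+\ln(n/d)}.$$
*If $n\ge d(1+\ln L)^4$, then $h$ may be replaced by $h_0$ in the first term.*

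*Proof.* Appendix A uses exactness only on the events $\mathcal D_t$ in Lemma 4. For any oracle, $|Y_t|\le\lambda KU_t$ and $\sum_t\mathbb P(\mathcal D_t)\le4d$. Lemma 1 then gives $\sum_t\mathbb E[|Y_t|\mathbf 1_{\mathcal D_t}]\le8\lambda Kd\beta$. The rest of the proof is unchanged. ∎
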